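# A Short Proof of Quadratic Convergence for Prox-Linear Power System State Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust power system state estimation (PSSE) can be posed as an $\ell_1$ fit to rank-one quadratic measurements. Wang, Zhu, Giannakis, and Sun proved an error bound for the prox-linear solver of this problem, which gives quadratic convergence near a nonzero true state. The bound assumes a stability condition, a quadratic approximation condition with constant $L$, and exactly solved subproblems with step size $1/L$. This paper proves the same bound, with the same hypotheses and constants, by one chain of five elementary inequalities. The stability condition is applied only after the new iterate has been rotated into phase with the true state, so its imaginary term vanishes. Combined with a classical comparison of surrogate values, this leaves no need for strong convexity, a formula for the distance modulo phase, or an auxiliary lemma.**

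***Index Terms*—Composite optimization, least-absolute-value estimator, phase invariance, prox-linear algorithm, quadratic convergence.**

## I. Introduction

Operating a power grid requires knowing its bus voltages, which are inferred from meter readings [1]. Some readings may be grossly wrong, and this has long motivated least-absolute-value estimation [2]. Since the readings are quadratic in the voltages, the resulting loss is neither convex nor smooth. Wang *et al.* [3, Th. 1] nevertheless showed that, under two conditions on the loss, a prox-linear solver started near the true state converges to it quadratically, up to a global phase. Our aim is a simpler proof of that theorem.

### A. Related Work

Burke and Ferris [4] proved quadratic convergence of a Gauss–Newton method for composite problems under sharpness and regularity assumptions. Duchi and Ruan [5, Th. 1] treated robust phase retrieval, and the proof in [3] follows theirs. Charisopoulos *et al.* [6, Th. 3.4] give a compact version of the argument. All three of these later proofs use strong convexity of the subproblem.

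A more elementary device is to compare the value of a majorizing surrogate at its minimizer with its value at a chosen point. It is used in Nesterov's modified Gauss–Newton scheme [7], in majorization-minimization [8], and in the recent work of Yudin and Gasnikov [9].

With either device, one still needs the loss to grow linearly with the distance to the solution set. This growth is a hypothesis of the cited theorems in [5] and [6]. The stability condition of [3] instead involves the square root of a quartic, related to Balan's formula for the nuclear norm of a difference of rank-one matrices [10]. A separate result, [3, Lemma 1], converts it into linear growth. That lemma expands the quartic, merges real and imaginary parts, factors the result anew, and identifies one factor through a closed-form expression for the distance. The shortest complete route we know in the literature is therefore a convergence argument together with such a conversion lemma.

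### B. This Paper

We dispense with the conversion lemma. The loss does not depend on the global phase, so the stability condition may be applied to whichever rotation of the iterate is most convenient. For the rotation in phase with the true state, its right-hand side is a constant times the product of two norms, each of which has an immediate lower bound. The surrogate comparison then finishes the proof.

The individual ideas are known. The comparison is that of [7]–[9]. Phase alignment is standard in phase retrieval; see, e.g., [11]. Passing from a product of two distances to linear growth appears in [5, eq. (6b) and Sec. 2.1], where the product form is assumed. Our contribution is to arrange these ideas so that the theorem of [3] follows directly from its own hypotheses. No cited result is used in the proof.

Sections II and III describe the problem and the solver, and Section IV states the theorem. Section V shows why the step size cannot be arbitrary, and Section VI concludes. The whole proof is in the Appendix.

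*Notation:* Vectors and matrices are boldface, $(\cdot)^{\mathcal H}$ is the conjugate transpose, $j$ is the imaginary unit, and $\Re$ and $\Im$ denote real and imaginary parts. A *rotation* of $\mathbf x$ is a vector $e^{j\phi}\mathbf x$ with $\phi\in\mathbb R$.

## II. System Modeling and Problem Formulation

Let $\mathbf v\in\mathbb C^N\setminus\{\mathbf 0\}$ collect the true bus voltages. We are given vectors $\mathbf h_m\in\mathbb C^N$ and readings $z_m\in\mathbb R$ of $|\mathbf h_m^{\mathcal H}\mathbf v|^2$, for $m=1,\ldots,M$. The readings may be noisy or corrupted. Voltage magnitudes and line flows are brought to this form in [3, Sec. III], but the origin of the data plays no role here. The loss to be minimized is

$$
\ell(\mathbf x):=\frac1M\sum_{m=1}^M\Big|z_m-|\mathbf h_m^{\mathcal H}\mathbf x|^2\Big|. \tag{1}
$$

It depends on $\mathbf x$ only through the moduli $|\mathbf h_m^{\mathcal H}\mathbf x|$, so

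$$
\ell(e^{j\phi}\mathbf x)=\ell(\mathbf x)\qquad\text{for all }\mathbf x\in\mathbb C^N,\ \phi\in\mathbb R. \tag{2}
$$

Accordingly, the estimation error is measured by

$$
\operatorname{dist}(\mathbf x,\mathbf v):=\min_{\phi}\|\mathbf x-e^{j\phi}\mathbf v\|_2=\min_{\phi}\|e^{j\phi}\mathbf x-\mathbf v\|_2. \tag{3}
$$

## III. Prox-Linear Solver

Linearizing each residual of (1) at $\mathbf x$ gives the model

$$
\ell_{\mathbf x}(\mathbf y):=\frac1M\sum_{m=1}^M\Big|z_m-|\mathbf h_m^{\mathcal H}\mathbf x|^2-2\Re\big(\mathbf x^{\mathcal H}\mathbf h_m\mathbf h_m^{\mathcal H}(\mathbf y-\mathbf x)\big)\Big|.
$$

Given $\mathbf x_0\in\mathbb C^N$ and a step size $\mu>0$, the solver computes

$$
\mathbf x_{t+1}:=\arg\min_{\mathbf y\in\mathbb C^N}g_t(\mathbf y),\qquad
g_t(\mathbf y):=\ell_{\mathbf x_t}(\mathbf y)+\frac1{2\mu}\|\mathbf y-\mathbf x_t\|_2^2. \tag{4}
$$

This is the iteration of [3, Algorithm 1], defined there by equations (37) and (38).

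## IV. Convergence Analysis and Exact Recovery

The two hypotheses are those of [3].

*Condition 1 (Stability):* For some $\rho>0$ and every $\mathbf x\in\mathbb C^N$,

$$
\ell(\mathbf x)-\ell(\mathbf v)\ge\rho\sqrt{\|\mathbf x-\mathbf v\|_2^2\,\|\mathbf x+\mathbf v\|_2^2-4|\Im(\mathbf x^{\mathcal H}\mathbf v)|^2}. \tag{5}
$$

*Condition 2 (Quadratic approximation):* For some $L>0$ and all $\mathbf x,\mathbf y\in\mathbb C^N$,

$$
|\ell(\mathbf y)-\ell_{\mathbf x}(\mathbf y)|\le\frac L2\|\mathbf y-\mathbf x\|_2^2. \tag{6}
$$

***Theorem 1 ([3, Th. 1]):*** *Suppose that $\mathbf v\ne\mathbf 0$, that Conditions 1 and 2 are satisfied, and that (4) is solved exactly with $\mu=1/L$. Then, for every $\mathbf x_0\in\mathbb C^N$ and every $t\ge0$,*

$$
\frac{\operatorname{dist}(\mathbf x_t,\mathbf v)}{\|\mathbf v\|_2}\le\frac\rho L\left(\frac L\rho\cdot\frac{\operatorname{dist}(\mathbf x_0,\mathbf v)}{\|\mathbf v\|_2}\right)^{2^t}. \tag{7}
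$$

The Appendix contains the proof. The following remarks describe the scope of the result.

*Remark 1 (Exact recovery):* If $\operatorname{dist}(\mathbf x_0,\mathbf v)<(\rho/L)\|\mathbf v\|_2$, the base of the power in (7) is less than one. The error then tends to zero, and relative accuracy $\epsilon$ is reached in $\mathcal O(\log\log(1/\epsilon))$ iterations.

*Remark 2 (Step size):* The statement in [3] does not name the step size, but its proof takes $\mu=1/L$ [3, App. C], and we have made this explicit. A smaller constant step is covered upon replacing $L$ by $1/\mu$ in (7), because (6) remains true when $L$ is increased.

*Remark 3 (Voltage limits):* The proof uses (4) only through the inequality $g_t(\mathbf x_{t+1})\le g_t(\mathbf w)$ for one rotation $\mathbf w$ of $\mathbf v$. Theorem 1 therefore also holds when $g_t$ is globally minimized over any closed set containing all rotations of $\mathbf v$. The set need not be convex. For example, it may be given by limits $a_n\le|x_n|\le b_n$ that the true voltages obey.

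## V. Examples

This section is not needed for the proof. It shows that specifying the step size is necessary, since (7) is false for unrestricted $\mu$.

Take $M=N=1$ and $h_1=z_1=v=1$, so that $\ell(x)=|1-|x|^2|$. The identity $(\bar x-1)(x+1)=|x|^2-1-2j\Im(x)$ shows that (5) holds with equality for $\rho=1$. The residuals in $\ell(y)$ and $\ell_x(y)$ differ by $|y-x|^2$, so (6) holds with $L=2$. For real $x_0\in(0,1)$, the bound (7) at $t=1$ reads $\operatorname{dist}(x_1,1)\le2(1-x_0)^2$.

With $u:=y-x_0$, subproblem (4) minimizes $|1-x_0^2-2x_0\Re(u)|+|u|^2/(2\mu)$. Hence

$$
x_1=x_0+\min\Big\{2\mu x_0,\ \frac{1-x_0^2}{2x_0}\Big\}.
$$

### A. A Small Step

For $x_0=0.9$ and $\mu=0.01$, we get $x_1=0.918$. The error is $0.082$, which exceeds the bound $0.02$.

### B. A Large Step

For $x_0=0.1$ and $\mu=1000$, we get $x_1=5.05$. The error is $4.05$, which exceeds the bound $1.62$. This starting point lies outside the neighborhood in Remark 1, so the example does not rule out local convergence with large steps.

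## VI. Conclusion

Under Conditions 1 and 2, the error bound of [3] for exact prox-linear steps of size $1/L$ follows from a single chain of inequalities. The chain uses stability once, each side of the approximation bound once, and minimality of the new iterate once. Complex-valued states require only a choice of phase.

## Appendix

### Proof of Theorem 1

Fix $t\ge0$. Let $\mathbf w$ be a rotation of $\mathbf v$ nearest to $\mathbf x_t$. Let $\mathbf y$ be a rotation of $\mathbf x_{t+1}$ for which $\mathbf y^{\mathcal H}\mathbf v$ is real and nonnegative. Then $\Im(\mathbf y^{\mathcal H}\mathbf v)=0$ and

$$
\|\mathbf y+\mathbf v\|_2^2=\|\mathbf y\|_2^2+2\,\mathbf y^{\mathcal H}\mathbf v+\|\mathbf v\|_2^2\ge\|\mathbf v\|_2^2. \tag{8}
$$

Since $g_t=\ell_{\mathbf x_t}+\frac L2\|\cdot-\mathbf x_t\|_2^2$, we obtain

$$
\begin{aligned}
\rho\,\|\mathbf v\|_2\operatorname{dist}(\mathbf x_{t+1},\mathbf v)
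&\le\rho\,\|\mathbf y+\mathbf v\|_2\,\|\mathbf y-\mathbf v\|_2 &&\text{by (8) and (3)}\\
&\le\ell(\mathbf x_{t+1})-\ell(\mathbf w) &&\text{by (5) at }\mathbf y\text{, and (2)}\\
&\le g_t(\mathbf x_{t+1})-\ell(\mathbf w) &&\text{by (6) at }(\mathbf x_t,\mathbf x_{t+1})\\
&\le g_t(\mathbf w)-\ell(\mathbf w) &&\text{by (4)}\\
&\le L\|\mathbf w-\mathbf x_t\|_2^2=L\operatorname{dist}^2(\mathbf x_t,\mathbf v) &&\text{by (6) at }(\mathbf x_t,\mathbf w).
\end{aligned}
$$

Thus the numbers $q_t:=L\operatorname{dist}(\mathbf x_t,\mathbf v)/(\rho\|\mathbf v\|_2)$ satisfy $q_{t+1}\le q_t^2$. By induction $q_t\le q_0^{2^t}$, which is (7). ∎
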